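# On Approximate Learning by Oversized Multi-layered Sigmoidal Circuits with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether approximate training becomes easy if the learner may use a circuit that is much larger and deeper than the data require. The circuits have arbitrary acyclic connections and smooth or piecewise smooth activations such as the standard sigmoid, tanh, GELU or ReLU.

First, we treat the *success ratio*. For every constant $a$ we construct sets of $m=2n^a$ integer examples in $[-W,W]^n$, with $W$ polynomial in $n$, for which the following two cases are NP-hard to distinguish under randomized reductions. In one case, a sigmoidal circuit with one hidden layer and at most $n^{1/a}$ parameters makes no error. In the other, every circuit of depth $a$ with $s$ parameters, weights bounded by $W^a$ and output separation $W^{-a}$ has success ratio at most $1/2+O(s/m)$. For $s\ge 2n$ and $a\ge3$, memorizing examples gains as much up to a constant factor.

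Next, we treat the *failure ratio*. Suppose that NP has no randomized quasipolynomial algorithms, and let $\Lambda=\lceil 2^{\log^{1-\epsilon}n}\rceil$. Then data on which a single threshold node has error rate $1/\Lambda$ cannot efficiently be fitted noticeably better than by chance, even by circuits of any fixed polynomial size and depth $\Lambda$. Here the inputs have polynomially many bits, and the weights and the inverse separation have an exponential bound.

## 1 Introduction

Training a feedforward circuit of prescribed architecture is NP-hard, already for two hidden threshold nodes [8]. In practice, however, one tolerates errors, uses differentiable activation functions, and adds nodes and layers when training fails. We study whether NP-hardness survives all of these relaxations at once.

Bartlett and Ben-David [5] showed that tolerating a small fraction of errors does not help. DasGupta and Hammer [10] moved closer to practical training in three separate directions. They treated multi-layered threshold circuits, circuits with two sigmoidal hidden nodes under a weight restriction and $\epsilon$-separation, and architectures whose size is correlated with the number of examples. Further results for sigmoidal nodes [21, 23], ReLU nodes [13] and deep circuits [11] also concern a prescribed architecture.

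Less is known if the learner may enlarge the circuit. Alekhnovich et al. [1] treat intersections of halfspaces. Khot and Saket [18] show that an intersection of two halfspaces is hard to learn weakly by any function of constantly many halfspaces. In both cases the hypothesis sees its input only through one layer of threshold nodes. Hirahara [17] allows general programs, with a subpolynomial gap in size. Hardness for all efficient hypotheses is known under cryptographic assumptions [9, 19, 20], and there are barriers to deriving it from NP-hardness [2]. We know of no earlier NP-hardness result for multi-layered sigmoidal circuits that are oversized by an arbitrary polynomial.

Our main result, Theorem 2, is of this kind. It holds under randomized reductions for every constant depth, provided the weights and the inverse separation are bounded by a fixed power of the input range. The inputs have only $O(\log n)$ bits, and the result is stable under inverse polynomial noise. The success ratio stays near $1/2$ until the number of parameters is a constant fraction of the number of examples. Theorem 4 allows much greater depth and weights, under a stronger complexity assumption and for data with errors.

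The proofs have two parts. The algebraic part produces a random vector on which a linear form derived from a witness vanishes fairly often, whereas without a witness no linear form is likely to be small. Here we use the moment matrix approach of Guruswami, Ren and Tang [15], and the passage from a rank gap or a sparsity gap to a random linear test, due to Hair and Sahai [16] and Barta et al. [4]. These works concern exact vanishing over finite fields. We prove the quantitative real versions that we need.

The analytic part, Theorem 1, turns hardness for linear forms into hardness for multi-layered circuits. We add independent test vectors at widely separated scales and put the label below the finest scale. The principle that bounded depth limits resolution is familiar from Telgarsky [22]. We implement it by extending the circuit holomorphically, one layer for each scale.

## 2 The Model and Notations

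We write $\|\cdot\|$ for the largest absolute value of an entry of a vector, or of a coefficient of a polynomial. Logarithms have base 2. Let $\mathrm{sgd}(t)=1/(1+e^{-t})$, and let $H(t)$ be $1$ for $t\ge0$ and $0$ otherwise.

A *$\Gamma$-circuit* is a directed acyclic graph with $n$ inputs and one output node. The *activation* of a node is a weighted sum of the outputs of its predecessors, plus a threshold. A hidden node applies a function from $\Gamma$ to its activation. The activation $f(\boldsymbol x)$ of the output node is the *score*. Edges may skip layers. The *depth* is the length of a longest path, and the *size* is the number of weights and thresholds.

As in [10], we combine a weight restriction with separation of the output, although here the restriction applies to all layers. A circuit *with bound $U$* has real weights and thresholds in $[-U,U]$. It classifies $(\boldsymbol x;1)$ correctly if $f(\boldsymbol x)>1/U$, and $(\boldsymbol x;0)$ correctly if $f(\boldsymbol x)<-1/U$. Its *success ratio* is the fraction of correctly classified examples. Its *squared error* is the mean of $(\mathrm{sgd}(f(\boldsymbol x))-y)^2$ over the examples $(\boldsymbol x;y)$; this quantity involves no separation.

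**Definition 1.** *A function $\gamma:\mathbb R\to\mathbb R$ is* tame *if there are a constant $C$ and a finite nonempty set $\Theta\subset\mathbb R$ such that*

**(a)** *$\gamma$ is $C$-Lipschitz;*

**(b)** *for each real $t\notin\Theta$, some holomorphic function on the disc $|\zeta-t|<\mathrm{dist}(t,\Theta)/C$ agrees with $\gamma$ at the real points of the disc and has modulus at most $C(1+|t|)$.*

Continuous piecewise linear functions with finitely many pieces are tame, in particular ReLU and the semilinear function.

For the usual smooth functions take $\Theta=\{0\}$ and $C\ge2$ sufficiently large. The discs then lie in the sectors $|\arg(\pm\zeta)|\le\pi/6$. In the right sector, $|\mathrm{Im}\,\zeta|\le\pi/2$ or $\mathrm{Re}\,\zeta\ge1$, so $|1+e^{-\zeta}|\ge1/2$. Hence sgd is bounded in both sectors. It follows that sgd, tanh, $t\,\mathrm{sgd}(t)$ and $\ln(1+e^t)$ are tame. The Gaussian distribution function $\Phi$ is bounded in these sectors too, so the GELU function $t\,\Phi(t)$ is tame.

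Throughout, $\Gamma$ is a fixed finite set of tame functions. We choose a common $\Theta$ and $C$ with $0\in\Theta\subset[-C,C]$ and $|\Theta|,|\Gamma|\le C$. By continuity, $|\gamma(t)|\le C(1+|t|)$ for all $\gamma\in\Gamma$ and all real $t$.

Polydiscs are closed balls of $\mathbb C^n$ in the maximum norm. A function is *regular* on a polydisc if it is holomorphic in a neighborhood of it and real at its real points.

## 3 Approximating the Success Ratio

We begin with a general construction, which serves for both reductions.

**Definition 2.** *A random vector $\boldsymbol x\in\mathbb R^n$ is $(\eta,\delta)$-*spread *if $\Pr[\,|\boldsymbol\ell\cdot\boldsymbol x|<\eta\|\boldsymbol\ell\|\,]\le\delta$ for all $\boldsymbol\ell\in\mathbb R^n$.*

Let $L,\Lambda,M,Q$ be positive integers. Put
$$\Delta=8\Lambda(L+1)(2L+1),\qquad A=Q^{9\Delta^2},\qquad W=A^{2L+1},\qquad U=W^\Lambda,$$
so that $A^{\Delta/2}=U^{4L+4}$. Assume
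$$M\ge4C\Delta^2,\qquad Q\ge\max(M^4,\,n+1).\tag{1}$$

For $1\le i\le L$ and $1\le j\le\Delta$, let $\boldsymbol x_{ij}$ be a random integer vector in $[-Q,Q]^n$, and let $t_{ij}$ be uniform in $\{1,\dots,Q\}$. All of these are independent. Define
$$\boldsymbol y_i=\sum_{j=1}^{\Delta}t_{ij}\boldsymbol x_{ij},\qquad \boldsymbol p=2\sum_{i=1}^{L}A^{2(L-i)+1}\boldsymbol y_i.\tag{2}$$

A circuit is *flat at $\boldsymbol p$* if there is a real $t$ with
$$|f(\boldsymbol x)-t|\le|t|/Q+2U^{-2}\qquad\text{for all }\boldsymbol x\in\boldsymbol p+[-2,2]^n.\tag{3}$$
In that case $f\ge-1/U$ on the whole cube, or $f\le1/U$ on the whole cube. So the circuit cannot correctly classify both a positive and a negative example in it.

**Theorem 1.** *Assume (1), and let every $\boldsymbol x_{ij}$ be $(1/Q,M^{-4})$-spread. Draw $M$ independent copies of $\boldsymbol p$. With probability at least $1-1/M$, the following holds for all $s$. Every $\Gamma$-circuit of size $s$, depth at most $L$ and bound $U$ is flat at all but at most*
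$$(2L+8)\,s\,\frac{\log U}{\log M}$$
*of these points.*

We first pass from linear forms to polynomials, and then to regular functions. In both lemmas the assumptions of Theorem 1 are in force, $\boldsymbol y=\sum_jt_j\boldsymbol x_j$ is one of the $\boldsymbol y_i$, and $q=2\Delta^2M^{-4}$.

**Lemma 1.** *For every real polynomial $P$ of degree at most $\Delta$, we have $|P(\boldsymbol y)|\ge Q^{-3\Delta^2}\|P\|$ with probability at least $1-q$.*

*Proof.* Let $P\ne0$, and let a largest coefficient of $P$ belong to a monomial of degree $e$. The $e$th derivative of $P$ at the origin is an $e$-linear form $T$ with an entry of absolute value at least $\|P\|$.

Insert $\boldsymbol x_1,\dots,\boldsymbol x_e$ into $T$ one after another. At each step apply spreadness to a slice containing a largest entry. The largest entry shrinks by a factor of at most $Q$, except with probability $M^{-4}$. Now $T(\boldsymbol x_1,\dots,\boldsymbol x_e)$ is the coefficient of $t_1\cdots t_e$ in
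$$R(t_1,\dots,t_\Delta)=P\Big(\sum_jt_j\boldsymbol x_j\Big).$$
Thus $\|R\|\ge Q^{-\Delta}\|P\|$, except with probability $\Delta M^{-4}$.

A nonzero univariate polynomial $g$ of degree at most $\Delta$ satisfies $|g(t)|<Q^{-2\Delta}\|g\|$ for at most $\Delta$ values $t\in\{1,\dots,Q\}$. Otherwise Lagrange interpolation would give
$$\|g\|<(\Delta+1)(Q+1)^\Delta Q^{-2\Delta}\|g\|\le\|g\|.$$

Substitute the random values $t_1,\dots,t_\Delta$ into $R$ in turn. At each step apply this fact to the coefficient, viewed as a polynomial in the current variable, that has the largest norm. The norm shrinks by a factor of at most $Q^{2\Delta}$, except with probability $\Delta/Q$. Altogether $|P(\boldsymbol y)|\ge Q^{-\Delta-2\Delta^2}\|P\|$, except with probability $\Delta M^{-4}+\Delta^2/Q\le q$. □

**Lemma 2.** *Let $h$ be regular on the unit polydisc, with $|h|\le F$ there. With probability at least $1-q$, all complex $\boldsymbol\zeta$ with $\|\boldsymbol\zeta-\boldsymbol y/A\|\le A^{-2}$ satisfy*
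$$|h(\boldsymbol\zeta)-h(\boldsymbol y/A)|\le|h(\boldsymbol y/A)|/Q+3FA^{-\Delta/2}.$$

*Proof.* Write $\boldsymbol\zeta=\boldsymbol\xi/A$. Then $\|\boldsymbol\xi-\boldsymbol y\|\le1/A$ and $\|\boldsymbol\xi\|\le\Delta Q^2+1\le Q^3$. In particular $\boldsymbol\zeta$ lies in the unit polydisc.

Let $P$ be the Taylor polynomial of degree $\Delta$ of $\boldsymbol\xi\mapsto h(\boldsymbol\xi/A)$ at the origin. It has real coefficients. By Cauchy's estimate, each homogeneous part of $h$ has modulus at most $F$ on the unit polydisc. Therefore
$$|h(\boldsymbol\xi/A)-P(\boldsymbol\xi)|\le F\sum_{j>\Delta}(Q^3/A)^j\le FA^{-\Delta/2}.$$

The polynomial $P$ has at most $(n+1)^\Delta\le Q^\Delta$ monomials. On the event of Lemma 1 we obtain
$$|P(\boldsymbol\xi)-P(\boldsymbol y)|\le\|P\|\,Q^\Delta\,\Delta\,Q^{3\Delta}/A\le Q^{-3\Delta^2-1}\|P\|\le|P(\boldsymbol y)|/Q.$$
Replacing the three values of $P$ by the corresponding values of $h$ gives the claim. □

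*Proof of Theorem 1.* The statement is trivial for $s>M$, so let $s\le M$. Put
$$J=U^2\ge4CsU,\qquad E=3J^LWA^{-\Delta/2}.$$
Then $J^LE\le U^{4L+2}A^{-\Delta/2}=U^{-2}$.

*One circuit and one point.* Fix a circuit, and discard nodes that have no path to the output. For $0\le i\le L$, let $\boldsymbol p_i$ be the sum of the first $i$ terms of $\boldsymbol p$ in (2). Let $D_i$ be the polydisc with center $\boldsymbol p_i$ and radius $2A^{2(L-i)}$.

Rescaling $D_{i-1}$ to the unit polydisc turns $D_i$ into the small polydisc of Lemma 2. Hence the $D_i$ are nested, and their points have norm at most $W$. The real points of $D_L$ form the cube in (3).

We construct for every input or hidden node $v$ of depth $i$ a substitute $\hat o_v$ for its output $o_v$. It depends only on $\boldsymbol y_1,\dots,\boldsymbol y_i$ and has these properties:

- $\hat o_v$ is regular on $D_i$, with $|\hat o_v|\le J^iW$;
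- $|\hat o_v-o_v|\le J^iE$ at the real points of $D_i$.

The inputs have depth $0$ and are their own substitutes.

Let $v$ have depth $i\ge1$ and activation function $\gamma$. Let $\hat a$ be its activation, computed from the substitutes of its predecessors. This function is independent of $\boldsymbol y_i$, regular on $D_{i-1}$, and bounded there by $sUJ^{i-1}W$. At real points it differs from the true activation by at most $sUJ^{i-1}E$.

Put $t=\hat a(\boldsymbol p_i)$. Apply Lemma 2 to $\hat a-\tau$ for each $\tau\in\Theta$, with $F=J^LW$. Except with probability $Cq$,
$$|\hat a(\boldsymbol\zeta)-t|\le|t-\tau|/Q+E\qquad(\boldsymbol\zeta\in D_i,\ \tau\in\Theta).\tag{4}$$
Let $d=\mathrm{dist}(t,\Theta)$, and recall that $Q\ge4C$.

- If $d>4CE$, then (4) gives $|\hat a-t|\le d/(2C)$ on $D_i$. Let $\hat o_v$ be the composition of $\hat a$ with the holomorphic extension of $\gamma$ around $t$.
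- If $d\le4CE$, then (4) gives $|\hat a-t|\le2E$ on $D_i$. Let $\hat o_v$ be the constant $\gamma(t)$.

In both cases $\hat o_v$ is regular on $D_i$, and $|\hat o_v|\le C(1+|t|)\le J^iW$. By the Lipschitz property, its error at real points is at most $C(sUJ^{i-1}E+2E)\le J^iE$. This completes the induction.

Treat the output node at stage $i=L$, and use (4) with $\tau=0$. On the cube we get
$$|f(\boldsymbol x)-t|\le|t|/Q+E+sUJ^{L-1}E\le|t|/Q+U^{-2}.\tag{5}$$
There are at most $s$ nodes besides the inputs. So the probability that no $t$ satisfies (5) is at most $sCq\le M^{-2}$.

*All circuits.* Round every parameter towards zero to a multiple of $\rho=U^{-2L-3}$. On $[-W,W]^n$, a node of depth $i$ has output bounded by $J^iW$, both before and after rounding. By induction, rounding changes this output by at most
$$C\,(sUJ^{i-1}W\rho+s\rho J^{i-1}W)\le J^iW\rho.$$
The score therefore changes by at most $J^LW\rho\le U^{-2}$. Hence a circuit is flat wherever its rounded version satisfies (5).

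A rounded circuit of size $s$ is described by $s$ items. An item names an edge, or a node with its activation function, and gives the value of the corresponding parameter. There are at most $U$ possible names and $U^{2L+5}$ possible values. So there are at most $U^{(2L+6)s}$ rounded circuits.

For a fixed one, (5) fails at $k$ or more of the $M$ points with probability at most $(M\cdot M^{-2})^k=M^{-k}$. Take $k=(2L+6)s\log U/\log M+2$. Summing over the rounded circuits and over $s\le M$ gives a total failure probability of at most $1/M$. □

### 3.1 Application to Circuits of Constant Depth

We reduce from positive 1-in-3-SAT, which is NP-complete [12]. An instance consists of at most $N^3$ equations $E_l(\boldsymbol z)=0$, where each $E_l$ is a sum of three of the variables $z_1,\dots,z_N$, minus $1$. The question is whether there is a solution in $\{0,1\}^N$.

**Theorem 2.** *For every integer $a\ge2$ there are a constant $c$ and a randomized polynomial time reduction with the following properties. It maps an instance of positive 1-in-3-SAT to numbers $n$ and $W\le n^c$ and to $m=2n^a$ examples, half of them positive, whose points are integer vectors in $[-W,W]^n$.*

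**(i)** *If the instance has a solution, then some circuit with one sigmoidal hidden layer, size at most $n^{1/a}$ and bound $W$ classifies all examples correctly.*

**(ii)** *If it has no solution, then the following holds for all $s$, with probability at least $1-2/m$. Every $\Gamma$-circuit of size $s$, depth at most $a$ and bound $W^a$ has success ratio at most $1/2+cs/m$ and squared error at least $1/4-cs/m$.*

*Both statements persist if every point is moved arbitrarily by at most $1/(2n)$ in each coordinate.*

For an integer $r\ge1$, let $\mathcal P$ be the space of multilinear polynomials in $\boldsymbol z$ of degree at most $2r$. Products are reduced by $z_i^2=z_i$. We take coordinates in the basis of monomials $z_S=\prod_{i\in S}z_i$. A linear form $\ell$ on $\mathcal P$ then has norm $\max_S|\ell(z_S)|$. Put $\kappa=16^{-r}$. The next lemma is a quantitative form of the rank gap in [15].

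**Lemma 3.** *Suppose that the instance has no solution and that $\|\ell\|=1$. Then one of the following holds.*

**(a)** *$|\ell(z_SE_l)|\ge\kappa$ for some $l$ and some $S$ with $|S|<2r$.*

**(b)** *There are distinct indices $i_1,\dots,i_r$ and sets $S_1,\dots,S_r$ of size less than $2r$ such that, for every $j$,*
$$\{i_1,\dots,i_{j-1}\}\subset S_j\qquad\text{and}\qquad|\ell(z_{S_j}(1-z_{i_j}))|\ge\kappa.$$

*Proof.* Choose $S$ to maximize $2^{-|S|}|\ell(z_S)|$. Then $|\ell(z_S)|\ge4^{-r}$, and $|\ell(z_{S\setminus\{i\}})|\le|\ell(z_S)|/2$ for $i\in S$. If $|S|\ge r$, then (b) holds with any distinct $i_1,\dots,i_r\in S$ and $S_j=S\setminus\{i_j\}$.

Now let $|S|<r$, and assume that (a) fails. Start with $S_1=S$. Suppose that $j\le r$ and that we have found $S_j$ with
$$|S_j|\le r+j-2,\qquad|\ell(z_{S_j})|\ge4^{-r-j+1}\ge4\kappa.$$
The numbers $\pi_i=\ell(z_{S_j}z_i)/\ell(z_{S_j})$ satisfy $|E_l(\boldsymbol\pi)|<1/4$ for all $l$. If every $\pi_i$ were within $1/4$ of $\{0,1\}$, rounding would give a Boolean vector with $|E_l|<1$ for all $l$, which would be a solution.

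So some $\pi_i$ has distance more than $1/4$ from both $0$ and $1$. This index is not in $S_j$, since $\pi_i=1$ for $i\in S_j$. Put $i_j=i$ and $S_{j+1}=S_j\cup\{i\}$. Both $|\ell(z_{S_{j+1}})|$ and $|\ell(z_{S_j}(1-z_i))|$ are at least $4^{-r-j}\ge\kappa$. After $r$ steps we have (b). □

*Proof of Theorem 2.* We may assume that $N$ is large and that there is at least one equation. Take $L=\Lambda=a$, which determines $\Delta$, and put
$$T=L\Delta,\qquad r=4a(3aT+1)+1.$$
These are constants. Let $B$ be the least power of two with $B\ge(N+1)^{2r}$. Then $B\ge N$ and $B\ge\dim\mathcal P$.

*The examples.* The input space consists of $B^{3aT}$ copies of $\mathcal P$, called blocks. Its dimension satisfies $B^{3aT}\le n\le B^{3aT+1}$. Put $M=n^a$.

A *guess* is an $L\times\Delta$ array $(k_{ij})$ with entries in $\{0,\dots,BN-1\}$. There are $K=(BN)^T\le B^{2T}$ guesses. Assign a guess to every block in such a way that all guesses occur.

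To generate $\boldsymbol x_{ij}$, choose a fresh vector $\boldsymbol u$ uniformly from $\{0,\dots,B-1\}^N$, the same for all blocks. In a block whose guess has the entry $k_{ij}$, put the polynomial
$$G_0\cdot\Big(\sum_{\nu=1}^Nu_\nu(1-z_\nu)-k_{ij}\Big)+\sum_{l\ge1}G_lE_l.\tag{6}$$
Here $G_0,G_1,\dots$ are multilinear polynomials of degree less than $2r$. Their coefficients are uniform in $\{1,\dots,B^r\}$, and all are chosen independently for every block and every $(i,j)$.

The entries of $\boldsymbol x_{ij}$ are bounded by $X=B^{r+1}(3BN+4N^3)$. Let $Q$ be the least power of two that is at least $\max(X,4/\kappa,M^4,n+1)$. Then (1) holds, and $Q,A,W,U$ are polynomially bounded in $n$.

Let $\boldsymbol e$ have the constant polynomial $1$ in every block. Draw $M$ copies of $\boldsymbol p$ by (2), and for each output the two examples
$$(\boldsymbol p+\boldsymbol e;1),\qquad(\boldsymbol p-\boldsymbol e;0).$$
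This takes polynomial time.

*Proof of (i).* Let $\boldsymbol z^*$ be a solution. For each guess $\beta$, select one block carrying it, and let $\ell_\beta(\boldsymbol x)$ be the value at $\boldsymbol z^*$ of the polynomial in that block. This linear form has coefficients in $\{0,1\}$.

By (2), every $\ell_\beta(\boldsymbol p)$ is a multiple of $2A$. One guess lists the actual values of $\sum_\nu u_\nu(1-z_\nu^*)$ for all $(i,j)$. For this guess all the polynomials (6) vanish at $\boldsymbol z^*$, so $\ell_\beta(\boldsymbol p)=0$.

We have $\ell_\beta(\boldsymbol e)=1$, and the permitted perturbation changes $\ell_\beta$ by at most $1/2$. Therefore
$$\sum_\beta\big(H(\ell_\beta(\boldsymbol x))-H(\ell_\beta(\boldsymbol x)-2)\big)-\frac12$$
is at least $1/2$ on positive examples and equals $-1/2$ on negative ones.

Every argument of $H$ has absolute value at least $1/2$. Replacing $H(t)$ by $\mathrm{sgd}(16Kt)$ thus changes the sum by at most $2Ke^{-8K}\le1/4$. The resulting circuit has bound $W$ and size at most $2K(B+2)+1\le B^{3T}\le n^{1/a}$.

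*Proof of (ii).* We show that $\boldsymbol x_{ij}$ is spread. Take a linear form of norm $1$ on the input space. Its restriction $\ell$ to some block has norm $1$. We claim that, except with probability $B^{-r}$ over $\boldsymbol u$, one of the random coefficients of $G_0,G_1,\dots$ in this block enters the value of the form with a factor of absolute value at least $\kappa/2$.

In case (a) of Lemma 3 this is immediate. In case (b), the coefficient of $z_{S_\mu}$ in $G_0$ has the factor
$$h_\mu=\ell\Big(z_{S_\mu}\Big(\sum_\nu u_\nu(1-z_\nu)-k_{ij}\Big)\Big),\qquad\mu=1,\dots,r.$$
Since $z_\nu(1-z_\nu)=0$, the number $h_\mu$ does not depend on $u_{i_1},\dots,u_{i_{\mu-1}}$. It depends on $u_{i_\mu}$ with a slope of absolute value at least $\kappa$.

Fix the coordinates of $\boldsymbol u$ outside $\{i_1,\dots,i_r\}$. At most one value of $u_{i_r}$ gives $|h_r|<\kappa/2$. Given that value, at most one value of $u_{i_{r-1}}$ gives $|h_{r-1}|<\kappa/2$, and so on. This proves the claim.

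Now condition on a good $\boldsymbol u$ and on all random coefficients except the one just found. At most one of its $B^r$ values makes the form smaller than $\kappa/4$ in absolute value. So $\boldsymbol x_{ij}$ is $(\kappa/4,2B^{-r})$-spread. We have $\kappa/4\ge1/Q$, and $2B^{-r}\le M^{-4}$ by the choice of $r$.

Theorem 1 applies, and $\log U/\log M$ is bounded by a constant. Thus a circuit of size $s$ is flat at all but $O(s)$ of the points $\boldsymbol p$. The two examples belonging to $\boldsymbol p$ lie in its cube, even after perturbation. If the circuit is flat at $\boldsymbol p$, at most one of them is classified correctly. This bounds the success ratio.

For the squared error, (3) and $\mathrm{sgd}'(t)\le e^{-|t|}$ give
$$|\mathrm{sgd}(f(\boldsymbol x))-\mathrm{sgd}(t)|\le|t|e^{-|t|/2}/Q+2U^{-2}\le2/Q$$
on such a cube. The two predictions differ by at most $4/Q$, so their mean squared error is at least $(1-4/Q)^2/4\ge1/4-2/Q$. Averaging over the pairs gives $1/4-O(s/m)$. □

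**Circuit Size versus Training Set Size.** For $a\ge3$ and $2n\le s\le m$, the term $cs/m$ in the success ratio is optimal up to a constant factor, because the learner can memorize.

Indeed, a random $\boldsymbol v\in\{1,\dots,m^2\}^n$ takes different values at all distinct training points with probability at least $1/2$. Put $V=nm^2W$. The node $\mathrm{sgd}(\boldsymbol v\cdot\boldsymbol x/V)$ maps these points to numbers that are at least $1/(6V)$ apart. A difference of two sigmoidal nodes in a second hidden layer, with weights $O(mV)\le W^2$, singles out any one of them. Doing this for $k\le m/2$ positive examples gives a circuit of depth $3$ and size $n+2+6k$ with success ratio at least $1/2+k/m$.

**Multiple Points.** The reduction does not rely on repeated examples. Consider the constant term of $\boldsymbol p$ in the first block. With all other randomness fixed, it is an injective function of the constant coefficient of $G_1$ in that block of $\boldsymbol x_{11}$. Hence the $M$ points $\boldsymbol p$ are distinct with probability at least $1-M^2B^{-r}$. They are multiples of $2A$, so all $m$ training points are then distinct as well.

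**Weak Learning.** Call $\Gamma$ *computable* if its functions can be evaluated at rational arguments to $k$ binary places in time polynomial in $k$ and the length of the argument. The standard functions named in Section 2 are computable.

**Corollary 1.** *Let $\Gamma$ be computable and $d$ a positive integer. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm achieves the following for all $n$, all $W$ and all distributions. It receives random integer examples in $[-W,W]^n$ that are classified correctly by a circuit with one sigmoidal hidden layer, size at most $n$ and bound $W$. It runs in time $(n\log W)^d$. With probability at least $2/3$ it outputs a $\Gamma$-circuit of depth at most $d$, bound $W^d$ and accuracy at least $1/2+n^{-d}$.*

*Proof.* Apply Theorem 2 with $a=2d+2$, and run the algorithm on the uniform distribution on the examples. For large $n$ its output has size $s\le n^{d+1}$, so $cs/m<n^{-d}$.

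Check the depth and the weights of the output, and compute its scores up to error $W^{-d}/4$. Accept if a fraction of at least $1/2+n^{-d}$ of the computed scores have the right sign and absolute value more than $W^{-d}/2$. In case (i) we accept with probability at least $2/3$. If the conclusion of (ii) holds we reject, since $W^{-d}/4\ge W^{-a}$. Thus $\mathrm{NP}\subset\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. □

## 4 Approximating the Failure Ratio

The failure ratio compares the number of errors of the learner with the least possible number. Weak approximation of this ratio is almost NP-hard for a single threshold node [3], and for layered threshold circuits whose first layer has zero thresholds [10]. For data that one node classifies almost correctly, it is also hard to beat chance with a single node [14] or with the sign of a polynomial of constant degree [6].

We now allow the learner a large and very deep $\Gamma$-circuit. The reduction starts from the sparsest vector problem, where a subspace is given by integer equations of polynomial total length.

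**Theorem 3.** [7, Theorem 1.1] *Let $0<\epsilon<1$ and $g=2^{\log^{1-\epsilon}n}$. Unless $\mathrm{NP}\subset\mathrm{BPTIME}(2^{\mathrm{poly}(\log n)})$, no randomized polynomial time algorithm, given a subspace $V\subset\mathbb R^n$ and $k\ge1$, distinguishes the following cases:*

- *$V$ contains a nonzero vector in $\{0,1\}^n$ with at most $k$ ones;*
- *every nonzero vector of $V$ has at least $gk$ nonzero entries.*

**Theorem 4.** *Let $0<\epsilon<1$, let $a$ be a positive integer, and put $\Lambda=\lceil2^{\log^{1-\epsilon}n}\rceil$. Consider polynomially many integer examples in $[-W,W]^n$, where $2^{n^a}\le W\le2^{\mathrm{poly}(n)}$. Unless $\mathrm{NP}\subset\mathrm{BPTIME}(2^{\mathrm{poly}(\log n)})$, no randomized polynomial time algorithm distinguishes the following cases.*

**(i)** *A single node with weights in $\{0,1\}$ and threshold $0$ has a score of the correct sign and of absolute value at least $1$ on all but a fraction $1/\Lambda$ of the examples.*

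**(ii)** *Every $\Gamma$-circuit of size at most $n^a$, depth at most $\Lambda$ and bound $W^\Lambda$ has success ratio at most $1/2+n^{-a}$.*

*Proof.* Use Theorem 3 with $\epsilon/2$, so that $\Lambda=g^{o(1)}$. Let $V$ be given by the equations $\boldsymbol b_l\cdot\boldsymbol v=0$. We may assume that $n$ is large. We may also assume $gk\le n$, since otherwise it suffices to test whether $V=\{0\}$.

Take $L=\Lambda$ and $\nu=\lceil n/(k\sqrt g)\rceil$. Let every $\boldsymbol x_{ij}$ be an independent copy of
$$\boldsymbol x=\sum_l\alpha_l\boldsymbol b_l+\sum_{\mu=1}^{\nu}\beta_\mu\boldsymbol e_{i_\mu}.$$
Here the $\boldsymbol e_{i_\mu}$ are uniformly random standard unit vectors, the coefficients are uniform in $\{1,\dots,2^n\}$, and all choices are independent. Let $X=2^{\mathrm{poly}(n)}$ bound the entries of $\boldsymbol x$.

Let $Q$ be the least power of two that is at least $\max(n!X^n,2^{n^a})$. This determines $A$, $W$ and $U$, which have polynomially many bits. Put
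$$M=(2L+8)\,n^{2a}\log U.$$
Then $M$ is polynomial in $n$, and (1) holds for large $n$. Draw $M$ copies of $\boldsymbol p$ by (2). For each, output $(\boldsymbol p+\boldsymbol 1;1)$ and $(\boldsymbol p-\boldsymbol 1;0)$, where $\boldsymbol 1=(1,\dots,1)$.

Suppose that $V$ contains a nonzero $\boldsymbol w\in\{0,1\}^n$ with at most $k$ ones. Then
$$\Pr[\boldsymbol w\cdot\boldsymbol x\ne0]\le\nu k/n\le2/\sqrt g.$$
Since $L\Delta=O(\Lambda^4)$, we get $\Pr[\boldsymbol w\cdot\boldsymbol p\ne0]\le2L\Delta/\sqrt g\le\Lambda^{-2}$. If $\boldsymbol w\cdot\boldsymbol p=0$, the node with weights $\boldsymbol w$ is correct on both examples, because $\boldsymbol w\cdot\boldsymbol 1\ge1$. By Markov's inequality, (i) holds with probability at least $1-1/\Lambda$.

Suppose instead that all nonzero vectors of $V$ have at least $gk$ nonzero entries, and let $\boldsymbol\ell\ne0$. If $\boldsymbol\ell\notin V$, some $\boldsymbol\ell\cdot\boldsymbol b_l$ is nonzero. If $\boldsymbol\ell\in V$, some $\ell_{i_\mu}$ is nonzero, except with probability $(1-gk/n)^\nu\le e^{-\sqrt g}$. Conditioning on all coefficients but one, we obtain
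$$\Pr[\boldsymbol\ell\cdot\boldsymbol x=0]\le2^{-n}+e^{-\sqrt g}\le M^{-4}\qquad\text{for all }\boldsymbol\ell\ne0.\tag{7}$$

The possible values of $\boldsymbol x$ with $|\boldsymbol\ell\cdot\boldsymbol x|<\|\boldsymbol\ell\|/Q$ do not span $\mathbb R^n$. Otherwise $n$ of them would form an invertible integer matrix, and Cramer's rule would give $\|\boldsymbol\ell\|<n!X^n\|\boldsymbol\ell\|/Q\le\|\boldsymbol\ell\|$. So all of them are orthogonal to one nonzero vector. Applying (7) to this vector shows that $\boldsymbol x$ is $(1/Q,M^{-4})$-spread.

By Theorem 1, with probability at least $1-1/M$ every circuit in (ii) is flat at all but at most $(2L+8)n^a\log U=Mn^{-a}$ of the points. This gives (ii). □

In case (i), a circuit with at most $\Lambda/3$ times as many errors as the given node has success ratio at least $2/3$. For computable $\Gamma$, the test in Corollary 1 therefore shows that this failure ratio cannot be guaranteed in polynomial time, under the assumption of Theorem 4. This remains so if the learner may use size $n^a$, depth $\Lambda$ and bound $W^{\Lambda-1}$.

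## 5 Conclusion

Unless $\mathrm{NP}=\mathrm{RP}$, weak learning of one sigmoidal hidden layer stays hard when the learner receives any constant number of layers, any polynomial increase in size, and any polynomial relaxation of the weights and the separation. On the hard instances the inputs have logarithmically many bits, and the learner cannot be guaranteed to gain more than a constant factor over memorization.

The results depend on the hypothesis class, as one expects from [2]. In our examples the label can be read from one coordinate modulo $4$. The theorems show that the circuits considered cannot reach this digit when no witness exists. The exponent of $W$ in Theorem 2 grows with $a$, and nothing is claimed for Boolean inputs or unrestricted depth. The weight bound is used to control the Taylor remainders and to count circuits. Whether it can be removed for multi-layered sigmoidal circuits remains open.

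## References

1. M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi, The complexity of properly learning simple concept classes, Journal of Computer and System Sciences 74, 2008.
2. B. Applebaum, B. Barak, and D. Xiao, On basing lower-bounds for learning on worst-case assumptions, FOCS, 2008.
3. S. Arora, L. Babai, J. Stern, and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, Journal of Computer and System Sciences 54, 1997.
4. O. Barta, Y. Ishai, R. Ostrovsky, and D. J. Wu, On succinct arguments and witness encryption from groups, CRYPTO, 2020.
5. P. Bartlett and S. Ben-David, Hardness results for neural network approximation problems, Theoretical Computer Science 284, 2002.
6. A. Bhattacharyya, S. Ghoshal, and R. Saket, Hardness of learning noisy halfspaces using polynomial thresholds, COLT, 2018.
7. V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, Inapproximability of finding sparse vectors in codes, subspaces, and lattices, arXiv:2410.02636.
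8. A. Blum and R. L. Rivest, Training a 3-node neural network is NP-complete, Neural Networks 5, 1992.
9. A. Daniely and G. Vardi, From local pseudorandom generators to hardness of learning, COLT, 2021.
10. B. DasGupta and B. Hammer, On approximate learning by multi-layered feedforward circuits, Algorithmic Learning Theory, 2000.
11. I. Doron-Arad and E. Mossel, Why ReLU? A bit-model dichotomy for deep network training, arXiv:2602.19017, 2026.
12. M. R. Garey and D. S. Johnson, Computers and Intractability, Freeman, 1979.
13. S. Goel, A. Klivans, P. Manurangsi, and D. Reichman, Tight hardness results for training depth-2 ReLU networks, ITCS, 2021.
14. V. Guruswami and P. Raghavendra, Hardness of learning halfspaces with noise, SIAM Journal on Computing 39, 2009.
15. V. Guruswami, X. Ren, and S. Tang, Strong inapproximability for a promise rank problem, 2026.
16. I. M. Hair and A. Sahai, Witness encryption via prime-order generic groups, arXiv:2609.18275, 2026.
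17. S. Hirahara, NP-hardness of learning programs and partial MCSP, FOCS, 2022.
18. S. Khot and R. Saket, On the hardness of learning intersections of two halfspaces, Journal of Computer and System Sciences 77, 2011.
19. A. R. Klivans and A. A. Sherstov, Cryptographic hardness for learning intersections of halfspaces, Journal of Computer and System Sciences 75, 2009.
20. R. Livni, S. Shalev-Shwartz, and O. Shamir, On the computational efficiency of training neural networks, NIPS, 2014.
21. J. Šíma, Training a single sigmoidal neuron is hard, Neural Computation 14, 2002.
22. M. Telgarsky, Benefits of depth in neural networks, COLT, 2016.
23. V. H. Vu, On the infeasibility of training neural networks with small squared errors, Advances in Neural Information Processing Systems 10, 1998.
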